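# Monotone but Trapped: The Critical Condition Number of Adam in Nonstationary Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahu, Sarkar, Hogan and Wells bound the tracking error of Adam under adaptive strong monotonicity. Their bound contains a memory term $\beta_1^2\kappa^2R^2$, where $R$ is the diameter of the domain and $\kappa=L/(\mu\epsilon)$. This term survives without noise, without drift, and as the step size tends to zero. We determine, up to universal constants, when such an error can occur. For $0<\beta_1\le\beta_2$, $\beta_2\ge1/2$ and every dimension $d\ge2$, small-step Adam has a phase transition at

$$\kappa_\star=\frac1{\beta_1}\max\left\{\frac{1-\beta_1}{(1-\beta_2)\sqrt d},\ \sqrt{\frac{1-\beta_1}{1-\beta_2}}\right\}.$$

Below this threshold, and under an explicit bound on the noise level, we prove a tracking bound that does not depend on $R$. Above it, we construct noise-free strongly convex quadratics with a common minimizer on which adaptive strong monotonicity holds at every step, yet Adam stays at distance at least $R/4$ forever. One instance defeats all sufficiently small step sizes and an open set of initial points.

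## 1 Introduction

We study the problem of following the solutions of

$$\theta_t^\star\in\arg\min_{\theta\in\Theta}G_t(\theta),\qquad G_t(\theta)=\mathbb E_{\mathsf X_t\sim\Pi_t}[f(\theta,\mathsf X_t)],\tag{Opt}$$

where $\Theta\subset\mathbb R^d$ is compact and convex with diameter $R$, and the law $\Pi_t$ changes over time.

Sahu, Sarkar, Hogan and Wells [SSHW26] analyze Adam [KB15] on (Opt). Their main assumption, *adaptive strong monotonicity*, asks that the mean gradient be $\mu$-strongly monotone after multiplication by a predictable version of Adam's preconditioner. Let $L$ be the smoothness constant, $\sigma$ the noise level and $\Delta$ the drift of the minimizer. Put $\kappa=L/(\mu\epsilon)$ and $\rho=\sigma/\epsilon$. For step sizes with $\alpha\mu\le1/(4\kappa^2)$, the expectation version of their Theorem 3.1 gives

$$\limsup_{t\to\infty}\mathbb E\|\theta_t-\theta_t^\star\|^2\lesssim\frac{\Delta^2}{\alpha^2\mu^2}+\beta_1^2\kappa^2R^2+(1-\beta_1)\frac{d\rho^2}{\mu^2}+\frac{1-\beta_2}{\mu^2}\Big(\frac{L^2R^2}{\epsilon^2}+d\rho^2\Big)^2.\tag{1.1}$$

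They leave open whether the dependence on $(\beta_1,\beta_2,\epsilon)$ is optimal.

The main obstacle is the second term. Since $\kappa\ge1$, for $\beta_1\ge1/2$ it is at least of the order of the trivial bound $R^2$. One might expect it to disappear for small steps, because the iterate barely moves during the memory of the momentum and every preconditioned gradient points toward the minimizer. This leads to our question:

> *When does adaptive strong monotonicity make small-step Adam track the minimizer, and when is an error of order $R^2$ unavoidable?*

**Our contributions.** We give matching answers in terms of $\beta_1,\beta_2,\kappa$ and $d$.

1. **A diameter-free bound below the threshold.** For $\kappa\le c\kappa_\star$, small steps and moderate noise, both occurrences of $R$ in (1.1) can be removed (Theorem 3.1). For $\sigma\le\epsilon$, the noise factor $1-\beta_1$ also improves to $\alpha\mu+(1-\beta_2)^2/(1-\beta_1)$.

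2. **A trap above the threshold.** For $\kappa\ge C\kappa_\star$, the squared error can stay above $R^2/16$ with $\sigma=\Delta=0$, while every assumption of [SSHW26] holds (Theorem 3.2).

3. **The second-moment memory that momentum requires.** When $\beta_1\kappa$ is large, the largest safe value of $1-\beta_2$ has order $(1-\beta_1)/(\beta_1\kappa\sqrt d)$ for $d\le(\beta_1\kappa)^2$. In all higher dimensions it has order $(1-\beta_1)/(\beta_1\kappa)^2$.

### 1.1 Related Work

Reddi, Kale and Kumar [RKK18] introduced the idea of driving Adam with a periodic gradient whose mean step has the wrong sign, and our constructions build on it. Heilman and Mohanty [HM26] extend their counterexample to all $(\beta_1,\beta_2)$. Zhang et al. [ZCS+22] prove convergence guarantees on finite sums for large $\beta_2$ and divergence for small $\beta_2$. In these examples the individual losses pull in opposite directions, and failure occurs even without momentum. Our losses are strongly convex and share a minimizer, and under our assumptions failure is impossible when $\beta_1=0$. The effect also differs from the bias caused by asymmetric noise [DDJW25], since our examples have no noise.

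Tracking bounds for SGD and momentum SGD appear in [CDH23, SHW26]. For Adam, the closest work besides [SSHW26] is that of Zheng, Jin and Guo [ZJG26]. They use an excitation condition, and their explicit parameter range has $\beta_1=O(\sqrt\alpha)$ and $1-\beta_2=O(\alpha^2)$. We keep both parameters fixed as $\alpha\to0$. We know of no earlier lower bound under adaptive strong monotonicity.

Our upper bound combines the momentum identity of Alacaoglu et al. [AMMC20] with control of the variation of the preconditioner, in the spirit of Chen et al. [CLSH19]. A fractional-power potential is also used to avoid logarithms in [JZBW26].

## 2 Preliminaries

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{sym}(A)=(A+A^\top)/2$. Products, powers and absolute values of vectors are coordinatewise. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout, $0\le\beta_1\le\beta_2<1$ and $\beta_2\ge1/2$. We write

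$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad\gamma=\frac ba\le1,\qquad\frac1{\kappa_\star}=\beta_1\min\{\gamma\sqrt d,\sqrt\gamma\}.$$

### 2.1 Problem setup

Let $(\mathcal F_t)$ be the filtration of the samples. Starting from $\theta_0\in\Theta$ and $m_0=v_0=0$, Adam observes $g_t=\nabla f(\theta_{t-1},\mathsf X_t)$ and computes

$$\begin{gathered}m_t=\beta_1m_{t-1}+ag_t,\qquad v_t=\beta_2v_{t-1}+bg_t^2,\\ \hat u_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon},\qquad\theta_t=\mathcal P_\Theta(\theta_{t-1}-\alpha\hat u_t),\end{gathered}\tag{Adam}$$

where $\mathcal P_\Theta$ is Euclidean projection. Define the mean gradient, the noise and the predictable preconditioner by

$$\bar g_t(\theta)=\mathbb E[\nabla f(\theta,\mathsf X_t)\mid\mathcal F_{t-1}],\qquad\xi_t=g_t-\bar g_t(\theta_{t-1}),\qquad\widetilde P_t=\operatorname{Diag}\big(\sqrt{\mathbb E[v_t\mid\mathcal F_{t-1}]}+\epsilon\big)^{-1}.$$

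The following assumptions are those of [SSHW26].

**Assumption 2.1 (Predictable minimizer).** The point $\theta_t^\star$ is $\mathcal F_{t-1}$-measurable and interior to $\Theta$, with $\bar g_t(\theta_t^\star)=0$. The drift $\Delta_t=\|\theta_{t+1}^\star-\theta_t^\star\|$ satisfies $\mathbb E\Delta_t^2\le\Delta^2$.

**Assumption 2.2 (Smoothness and noise).** Each $\bar g_t$ is $L$-Lipschitz on $\Theta$. For every unit vector $y$, $\mathbb E[\exp(\langle y,\xi_t\rangle^2/\sigma^2)\mid\mathcal F_{t-1}]\le2$. The value $\sigma=0$ means $\xi_t=0$.

**Assumption 2.3 (Adaptive strong monotonicity).** Almost surely, for all $t$ and all $\theta,\theta'\in\Theta$,

$$\big\langle\theta-\theta',\widetilde P_t(\bar g_t(\theta)-\bar g_t(\theta'))\big\rangle\ge\mu\|\theta-\theta'\|^2.$$

Since $\widetilde P_t\preceq I/\epsilon$, these assumptions force $\kappa\ge1$. Assumption 2.3 concerns the preconditioner that the run itself produces. A counterexample must therefore design the losses and the second moments together.

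## 3 Theoretical Results

### 3.1 Tracking below the threshold

The proof of the upper bound is in Appendix A.

**Theorem 3.1 (Diameter-free tracking bound for Adam).** There is a universal $c>0$ with the following property. Suppose Assumptions 2.1–2.3 hold and

$$\kappa\le c\kappa_\star,\qquad\kappa\rho\sqrt\gamma\le c,\qquad\alpha\mu\le\frac{c(1-\beta_1)}{\kappa^4}.\tag{3.1}$$

Then

$$\limsup_{t\to\infty}\mathbb E\|\theta_t-\theta_t^\star\|^2\lesssim\frac{\Delta^2}{\alpha^2\mu^2}+\frac{d\rho^2(1+\rho)}{\mu^2}\left(\alpha\mu+\frac{(1-\beta_2)^2}{1-\beta_1}\right).\tag{3.2}$$

In particular, the error tends to zero when $\sigma=\Delta=0$.

**Comparison with earlier bounds.** The second condition in (3.1) is vacuous without noise. When $\sigma\le\epsilon$, $\beta_1\ge1/2$ and $d\ge1/\gamma$, it follows from the first up to a factor of two.

For $\sigma\le\epsilon$, the right side of (3.2) is at most of the order of the first and third terms of (1.1). If also $(1-\beta_2)^2\le\alpha\mu(1-\beta_1)$, it has order $\Delta^2/(\alpha\mu)^2+\alpha d\sigma^2/(\mu\epsilon^2)$. This is the tracking bound for SGD with step $\alpha/\epsilon$ and strong convexity $\mu\epsilon$ [CDH23].

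### 3.2 A trap above the threshold

The first condition in (3.1) cannot be weakened by more than a constant factor. The proof is in Appendix B.

**Theorem 3.2 (Failure without noise or drift).** There is a universal $C$ with the following property. Let $d\ge2$ and $\beta_1>0$, and let $L,\mu,\epsilon>0$ satisfy $\kappa\ge C\kappa_\star$.

1. **(One instance for all small steps).** There are a domain $\Theta$ of diameter $R$, an eventually periodic sequence of symmetric matrices $\mu\epsilon I\preceq H_t\preceq LI$, a nonempty open set $\mathcal O\subset\Theta$ and $\alpha_0>0$ such that the following holds. Run Adam with exact gradients on $G_t(\theta)=\frac12\theta^\top H_t\theta$, from any $\theta_0\in\mathcal O$ and with any $0<\alpha\le\alpha_0$. Then Assumptions 2.1–2.3 hold with $\theta_t^\star=0$ and $\sigma=\Delta=0$, and
$$\|\theta_t-\theta_t^\star\|\ge R/4\qquad\text{for all }t.$$

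2. **(The role of the projection).** Suppose also that $\min\{d,1/\gamma\}\ge C$. Then $\Theta$ in part 1 can be a box, so the result holds for projection in any diagonal metric. Moreover, for each sufficiently small $\alpha$ there is a quadratic instance, depending on $\alpha$, with an initial point for which the same conclusions hold and the projection is never active.

Let $\kappa_{\rm crit}$ be the infimum of those $\kappa$ for which, at arbitrarily small values of $\alpha\mu$, Adam fails to converge on some instance satisfying Assumptions 2.1–2.3 with $\sigma=\Delta=0$. The two theorems give its order.

**Corollary 3.3 (Critical condition number).** For $0<\beta_1\le\beta_2<1$, $\beta_2\ge1/2$ and $d\ge2$, we have $\kappa_{\rm crit}\asymp\kappa_\star$.

**Why the transition occurs.** Ignore bias correction and put $P_t=\operatorname{Diag}(\sqrt{v_t}+\epsilon)^{-1}$. Up to boundary terms,

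$$\sum_tP_tm_t=\sum_tP_tg_t-\frac{\beta_1}{1-\beta_1}\sum_t(P_{t-1}-P_t)m_{t-1}.$$

Assumption 2.3 controls only the first sum on the right. The second sum does not shrink with $\alpha$, because the curvature can change while the iterate stands still.

An entry of $P_t$ rises by at most $b/\epsilon$ per step, so on average it cannot fall faster than that. However, each fall can be timed to occur while a constant fraction of the momentum's norm sits in that coordinate. Letting the coordinates take turns gains a factor $\sqrt d$. A turn must last about $1/a$ steps and a coordinate recovers in about $1/b$ steps, so the gain saturates at $d\asymp1/\gamma$.

The failure needs the interaction of the two moments. Gradient descent with step $1/L$ converges geometrically on the instances of Theorem 3.2. For $\beta_1=0$ we have $\kappa_\star=\infty$, so Theorem 3.1 excludes a trap at every condition number.

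## 4 Conclusion

Without noise or drift, the worst-case error of small-step Adam under adaptive strong monotonicity is zero for $\kappa\le c\kappa_\star$ and of order $R^2$ for $\kappa\ge C\kappa_\star$. This determines when the dependence on the diameter in [SSHW26] can be removed.

The constants in our construction are very large, so the result gives the order of the threshold and no useful numerical value. The upper bound is asymptotic and in expectation, and its step-size range is smaller than that of (1.1). We do not claim that its noise term or its last two conditions are optimal. The threshold for larger steps, and for $\beta_1>\beta_2$, is not settled here.

## References

- [AMMC20] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.
- [CDH23] J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. JMLR 24, 2023.
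- [CLSH19] X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019.
- [DDJW25] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675.
- [HM26] S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519.
- [JZBW26] R. Jin, H. Zhou, X. Bai, Z. Wang. The heavy tail behavior of Adam: sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258.
- [KB15] D. Kingma, J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.
- [RKK18] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- [Sch83] R. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.
- [SHW26] S. Sahu, C. Hogan, M. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.
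- [SSHW26] S. Sahu, A. Sarkar, C. Hogan, M. Wells. Adapt or forget: provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269.
- [ZCS+22] Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. arXiv:2208.09632.
- [ZJG26] X. Zheng, Y. Jin, L. Guo. Analysis of Adam algorithms for stochastic dynamic systems. arXiv:2606.28879.

# Appendix

## A Proofs for tracking below the threshold

Divide the gradients by $\epsilon$, and multiply $\theta$, $\alpha$ and $\Delta$ by $\mu$. This gives a run of Adam with $\epsilon=\mu=1$, $L=\kappa$ and $\sigma=\rho$. We work in these units, take $c\le1$, and identify diagonal matrices with vectors. Put

$$x_t=\theta_{t-1}-\theta_t^\star,\qquad h_t=\bar g_t(\theta_{t-1}),\qquad w_t=\sqrt{v_t},$$

$$P_t=\frac1{1+w_t},\qquad Q_t=\frac1{1+\sqrt{\beta_2}\,w_{t-1}},\qquad D_t=Q_t-P_t\ge0,\qquad u_t=P_tm_t.$$

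The vectors $x_t,h_t,Q_t$ are $\mathcal F_{t-1}$-measurable, and

$$\|h_t\|\le\kappa\|x_t\|,\qquad\langle x_t,\widetilde P_th_t\rangle\ge\|x_t\|^2,\qquad0\le Q_t-P_{t-1}\le b.$$

Write $m_t=M_t+N_t$, where $M_t$ and $N_t$ are the exponential averages of $h$ and $\xi$. Let $W_t=|N_{t-1}|+a|\xi_t|$. Assumption 2.2 gives $\mathbb E[\xi_{t,i}^2\mid\mathcal F_{t-1}]\le\sigma^2$, and hence $\mathbb EN_{t,i}^2\le a\sigma^2$. For martingale differences $d_k$ and $p\ge2$, Burkholder's inequality gives $\|\sum_kd_k\|_{L^p}^2\le C_p\sum_k\|d_k\|_{L^p}^2$. Therefore

$$\|\xi_{t,i}\|_{L^8}\lesssim\sigma,\qquad\|W_{t,i}\|_{L^8}\lesssim\sigma\sqrt a.\tag{A.1}$$

For a vector process $Y$, define

$$|Y|_*=\limsup_{t\to\infty}(\mathbb E\|Y_t\|^2)^{1/2},\qquad[Y]=\limsup_{T\to\infty}\ \alpha\sum_{t=1}^T(1-\alpha)^{T-t}\,\mathbb E\sum_iY_{t,i}.$$

On nonnegative processes, $[\cdot]$ is subadditive and satisfies Hölder's inequality. Also $[Y^2]\le|Y|_*^2$. Set

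$$X=|x|_*<\infty,\qquad U=\kappa X+\sigma\sqrt{ad},\qquad J=\alpha U+\Delta,$$

$$s^2=\frac{d\sigma^2(1+\sigma)}a,\qquad F^2=\frac{\Delta^2}{\alpha^2}+s^2(a\alpha+b^2),\qquad Z=X+F.$$

Thus $F^2$ is the right side of (3.2), and our goal is $Z\lesssim F$.

We have $|M|_*\le\kappa X$ and $|u|_*\le U$. Bias correction multiplies each coordinate of $u_t$ by a factor between $\sqrt{1-\beta_2^t}$ and $(1-\beta_1^t)^{-1}$, so $|\hat u-u|_*=0$. Finally, $j_t=\alpha\|\hat u_t\|+\Delta_t$ satisfies $\|x_{t+1}-x_t\|\le j_t$ and $|j|_*\le J$.

**Lemma A.1 (Lyapunov inequality).** Under (3.1),

$$X^2\lesssim\sqrt c\,Z^2+FZ+\frac{\beta_1}a\big[|x_t|D_t|M_{t-1}|\big]+\frac1a\big[|x_t|D_tW_t\big].$$

*Proof.* Nonexpansiveness of the projection gives $\|x_{t+1}\|\le\|x_t-\alpha\hat u_t\|+\Delta_t$. Hence

$$\|x_{t+1}\|^2\le\|x_t\|^2-2\alpha\langle x_t,\hat u_t\rangle+2\Delta_t\|x_t\|+j_t^2.$$

Let $V_t=\|x_t\|^2-\frac{2\alpha\beta_1}a\langle x_t,u_{t-1}\rangle$ and $y_t=(u_t-\beta_1u_{t-1})/a$. Then

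$$V_{t+1}-V_t\le-2\alpha\langle x_t,y_t\rangle+\frac{2\alpha}aj_t\|u_t\|+2\Delta_t\|x_t\|+j_t^2+2\alpha\|x_t\|\|\hat u_t-u_t\|.\tag{A.2}$$

The recursion for $m_t$ gives

$$y_t=\widetilde P_th_t+Q_t\xi_t+(P_t-\widetilde P_t)h_t-D_t\xi_t+\frac{\beta_1}a(P_t-P_{t-1})m_{t-1}.$$

Here $\mathbb E\langle x_t,Q_t\xi_t\rangle=0$ and $|P_t-P_{t-1}|\le b+D_t$. Moreover,

$$|P_t-\widetilde P_t|\le\sqrt b\,\Big||g_t|-\sqrt{\mathbb E[g_t^2\mid\mathcal F_{t-1}]}\Big|\le\sqrt b\,(|\xi_t|+\sigma).$$

It follows that $\mathbb E\langle x_t,y_t\rangle\ge\mathbb E\|x_t\|^2-\mathbb E\sum_i\mathcal E_{t,i}$, where

$$\mathcal E_t=|x_t|\left\{\sqrt b\,(|\xi_t|+\sigma)|h_t|+\frac{b+D_t}a\big(\beta_1|M_{t-1}|+W_t\big)\right\}.$$

We also have $|\mathbb EV_t-\mathbb E\|x_t\|^2|\le2\alpha XU/a+o(1)$. Taking expectations in (A.2) therefore gives

$$\mathbb EV_{t+1}\le(1-\alpha)\mathbb EV_t+2\alpha\Big(\mathbb E\sum_i\mathcal E_{t,i}+\mathcal R+o(1)\Big),\qquad\mathcal R=\frac{\alpha XU+JU}a+\frac{\Delta X+J^2}\alpha.$$

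Iterating yields $X^2\lesssim[\mathcal E]+\mathcal R$.

By (3.1), $\alpha\le a\le1$ and $\sqrt{\alpha/a}\,U\le\sqrt cX+F$. Together with $\Delta/\alpha\le F$, this gives $\mathcal R\lesssim\sqrt cZ^2+FZ$. The three terms of $[\mathcal E]$ that do not contain $D_t$ are bounded, up to constants, by

$$\sqrt b\,\sigma\kappa X^2\le cX^2,\qquad\beta_1\gamma\kappa X^2\le cX^2,\qquad\gamma\sigma\sqrt{ad}\,X\le FX.$$

For the first of these we conditioned on $\mathcal F_{t-1}$. ∎

The next lemma makes precise that the preconditioner can fall only as much as it has risen.

**Lemma A.2 (Budget for second-moment increments).** Let $\phi:[0,\infty)\to[0,1]$ be increasing, and differentiable on $(0,\infty)$ with $w\phi'(w)\le1$. Put $\ell_t=\phi(w_t)-\phi(\sqrt{\beta_2}\,w_{t-1})$. For every bounded vector process $Y$,

$$[\ell_tY_t^2]\le(b+\alpha)|Y|_*^2+2|Y|_*\,|Y_{t+1}-Y_t|_*.$$

*Proof.* We have $\phi(w)-\phi(\sqrt{\beta_2}w)\le\frac12\log(1/\beta_2)\le b$. Let $\Psi_t=\sum_i\phi(w_{t-1,i})Y_{t,i}^2$, so that $0\le\Psi_t\le\|Y_t\|^2$. Using $Y_t^2-Y_{t+1}^2\le2|Y_t||Y_{t+1}-Y_t|$, we obtain

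$$\sum_i\ell_{t,i}Y_{t,i}^2\le b\|Y_t\|^2+\Psi_{t+1}-(1-\alpha)\Psi_t+2\|Y_t\|\|Y_{t+1}-Y_t\|.$$

In the discounted sum, the terms in $\Psi$ telescope to at most $\alpha\|Y_{T+1}\|^2$. ∎

The choice $\phi(w)=w/(1+w)$ gives $\ell=D$. Hence

$$[D_tx_t^2]\le\Xi^2:=bX^2+\Xi_1^2,\qquad\Xi_1^2:=\alpha X^2+2XJ\le3\alpha X(\kappa Z+\sigma\sqrt{ad}).\tag{A.3}$$

**Lemma A.3 (Stale mean gradients).** Under (3.1), $\frac{\beta_1}a[|x_t|D_t|M_{t-1}|]\lesssim c^{1/4}Z^2$.

*Proof.* We bound $[D_tM_{t-1}^2]$ in two ways. Since $M_t-M_{t-1}=a(h_t-M_{t-1})$, Lemma A.2 gives

$$[D_tM_{t-1}^2]\le(b+\alpha+4a)\kappa^2X^2\le6a\kappa^2X^2.$$

Next let $\bar x_t=\sum_{k=1}^ta\beta_1^{t-k}\|x_k\|$. Every coordinate satisfies $|M_{t,i}|\le\kappa\bar x_t$, while $|\bar x|_*\le X$ and $|\bar x_t-\bar x_{t-1}|_*\le J$. Lemma A.2 with $Y_t=\bar x_{t-1}\mathbf 1$ gives $[D_tM_{t-1}^2]\le d\kappa^2\Xi^2$.

By Cauchy–Schwarz, the quantity in the lemma is at most a constant times

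$$\frac{\beta_1\kappa}a\,\Xi\,\min\{\sqrt aX,\sqrt d\,\Xi\}\lesssim\frac\kappa{\kappa_\star}X^2+\frac\kappa{\sqrt a}\Xi_1X.$$

The last step follows by considering $\Xi_1^2\le bX^2$ and $\Xi_1^2>bX^2$ separately. Finally, (A.3) and (3.1) give

$$\frac{\kappa^2\Xi_1^2}a\lesssim\frac{\kappa^3\alpha}aZ^2+\kappa^2\sqrt{\frac\alpha a}\,XF\lesssim\sqrt c\,Z^2.\qquad∎$$

**Lemma A.4 (Stale noise).** Under (3.1), $\frac1a[|x_t|D_tW_t]\lesssim F^{1/2}Z^{3/2}$.

*Proof.* Work in one coordinate and put $\omega_t=w_t-\sqrt{\beta_2}\,w_{t-1}$. Then

$$D_t\le\frac{\omega_t}{1+w_t},\qquad\omega_t\le\sqrt b\,|g_t|,\qquad w_t\omega_t\le bg_t^2.$$

Let $\ell$ correspond to the concave function $\phi(w)=\sqrt w/(1+\sqrt w)$. Since $\phi'(w)\ge1/(4\sqrt w(1+w))$, we have $D_t\le4\sqrt{w_t}\,\ell_t$. Thus $D_t^3\le16w_t\ell_t^2\omega_t\le16bg_t^2\ell_t^2$. Splitting according to whether $|h_t|\le|\xi_t|$ gives

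$$D_t\le4(b\xi_t^2)^{1/3}\ell_t^{2/3}+2\sqrt b\,|h_t|.$$

Lemma A.2 with $Y=\mathbf 1$ gives $[\ell]\le d(b+\alpha)$. By Hölder's inequality and (A.1),

$$[DW^2]\lesssim[\ell]^{2/3}[b\xi^2W^6]^{1/3}+\sqrt b\,\kappa X\,[W^4]^{1/2}\lesssim ad(b+\alpha)\sigma^{8/3}+a\sqrt{bd}\,\kappa\sigma^2X.$$

Consequently $a^{-2}[DW^2]\lesssim s\{(b+\alpha)s+\kappa\sigma\sqrt\gamma X\}\lesssim sZ$. Also, (A.3) and $\alpha\kappa\le\sqrt{a\alpha}$ give

$$s\,\Xi^2\lesssim bsX^2+\alpha\kappa sZ^2+a\alpha s^2X\lesssim FZ^2.$$

Cauchy–Schwarz now bounds the quantity in the lemma by a constant times $(s\,\Xi^2Z)^{1/2}\lesssim F^{1/2}Z^{3/2}$. ∎

*Proof of Theorem 3.1.* Lemmas A.1, A.3 and A.4, together with $Z^2\le2X^2+2F^2$, give

$$Z^2\lesssim c^{1/4}Z^2+F^{1/2}Z^{3/2}.$$

Since $Z$ is finite, a sufficiently small universal $c$ yields $Z\lesssim F$. Finally, $|\theta_t-\theta_t^\star|_*\le X+\Delta\lesssim F$. ∎

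## B Proofs for the trap above the threshold

We take $\epsilon=1$ and rescale at the end. Without noise, $\widetilde P_t=P_t=\operatorname{Diag}(1+\sqrt{v_t})^{-1}$. For quadratics, Assumption 2.3 then reads $\operatorname{sym}(P_tH_t)\succeq\mu I$.

### B.1 Periodic gradients

For an $n$-periodic sequence $(q_t)_{t\in\mathbb Z}$, define coordinatewise

$$\mathsf m_t=\sum_{j\ge0}a\beta_1^jq_{t-j},\qquad\mathsf w_t^2=\sum_{j\ge0}b\beta_2^jq_{t-j}^2,\qquad p_t=\frac1{1+\mathsf w_t},\qquad z_t=p_tq_t.$$

The *mean step* is $\bar u=\frac1n\sum_{t=1}^np_t\mathsf m_t$. Since $\mathsf w_t\ge\sqrt{\beta_2}\,\mathsf w_{t-1}$,

$$p_t-p_{t-1}\le b\min\{1,\mathsf w_{t-1}\}.\tag{B.1}$$

**Lemma B.1 (Lag identity).** Let $\bar p_t=\sum_{j\ge0}a\beta_1^jp_{t+j}$. In each coordinate,

$$\bar u=\frac1n\sum_{t=1}^nz_t-\frac{\beta_1\Lambda}{an},\qquad\Lambda:=\sum_{t=1}^n\mathsf m_{t-1}(p_{t-1}-p_t)=\sum_{t=1}^n(q_t-q_{t-1})\bar p_t.$$

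*Proof.* Multiply $q_t=\mathsf m_t+\frac{\beta_1}a(\mathsf m_t-\mathsf m_{t-1})$ by $p_t$ and sum over a period. This gives the identity with $\Lambda=\sum_tp_t(\mathsf m_t-\mathsf m_{t-1})$. Summation by parts gives the first formula for $\Lambda$. Expanding $\mathsf m_t-\mathsf m_{t-1}$ and shifting indices gives the second. ∎

Monotonicity constrains $z_t$, so we will often prescribe $z_t$ and solve for $q_t$. This amounts to solving

$$w_t^2=\beta_2w_{t-1}^2+bz_t^2(1+w_t)^2.\tag{B.2}$$

If $z$ and $w$ are $n$-periodic and satisfy (B.2), then $q_t=z_t(1+w_t)$ has $\mathsf w_t=w_t$ and $p_tq_t=z_t$.

**Lemma B.2 (Prescribing the preconditioned gradient).** Suppose $0<bz_t^2<1$. For each $w_{t-1}\ge0$, (B.2) has a unique solution $w_t>0$, continuous in $(w_{t-1},z_t)$. Moreover:

1. If $|z_t|\le2/3$ and $w^*=|z_t|/(1-|z_t|)$, then $w_t-w^*=(w_{t-1}-w^*)/(1+\chi)$ for some $\chi\ge b/6$.
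2. If $z_t\ge1$ and $bz_t^2\le1/4$, then $w_t^2\ge w_{t-1}^2+bz_t^2$ and $1+w_t^2\le16^{bz_t^2}(1+w_{t-1}^2)$.
3. For an $n$-periodic $z$ there is at most one $n$-periodic solution $w$.

*Proof.* The square root of the right side of (B.2) is a contraction in $w_t$, with constant $\sqrt b|z_t|$. This gives existence, uniqueness and continuity. Rewrite (B.2) as

$$\beta_2(w_t^2-w_{t-1}^2)=b\{z_t^2(1+w_t)^2-w_t^2\}.$$

In case 1, the right side equals $b(1-|z_t|)(|z_t|(1+w_t)+w_t)(w^*-w_t)$. Since $\beta_2(w_t+w_{t-1})\le2w_t$, we get $w_t-w_{t-1}=\chi(w^*-w_t)$ with $\chi\ge b/6$.

In case 2, the right side is at least $bz_t^2$. Also, (B.2) gives $(1-2bz_t^2)(1+w_t^2)\le1+w_{t-1}^2$, and $(1-x)^{-1}\le4^x$ on $[0,1/2]$.

For part 3, suppose $w,w'$ are periodic solutions with $\lambda=\max_tw_t/w'_t>1$. Then $1+w_t<\lambda(1+w'_t)$ for all $t$. Unrolling (B.2) gives $w_t<\lambda w'_t$ for all $t$, a contradiction. ∎

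### B.2 From a cycle to a trap

A *cycle with margin* $\nu\in(0,1]$ consists of a vector $\vartheta$ and an $n$-periodic sequence of symmetric matrices $H_t$, with $n\ge1/b$. For the gradients $q_t=H_t\vartheta$ we require

$$\vartheta_i\asymp1,\qquad\mathsf w_{t,i}\asymp1,\qquad\|H_t\|\lesssim1,\qquad\operatorname{sym}(\operatorname{Diag}(p_t)H_t)\succeq\nu I.$$

**Lemma B.3 (Trapping).** Consider a cycle with margin $\nu$. Let $\Theta$ be compact and convex, contain $\vartheta$, and have $0$ in its interior. Suppose that for some $c_0>0$,

$$\langle\theta-\vartheta,\bar u\rangle\ge c_0\|\theta-\vartheta\|\qquad\text{for all }\theta\in\Theta.\tag{B.3}$$

We can modify $H_1,\dots,H_n$ so that the following holds for every sufficiently small $\delta>0$. There is $\alpha_0>0$ such that, if $\|\theta_0-\vartheta\|\le\delta/2$ and $\alpha\le\alpha_0$, then $\|\theta_t-\vartheta\|\le\delta$ for all $t$. The run satisfies Assumptions 2.1–2.3 with $L\lesssim1$ and $\mu\gtrsim\nu$.

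*Proof.* Replace $H_1,\dots,H_n$ by the diagonal matrix with entries $\mathsf w_{0,i}/(\vartheta_i\sqrt{1-\beta_2^n})\asymp1$.

First consider the *frozen run*, in which every gradient is evaluated at $\vartheta$. It has $v_n=\mathsf w_0^2$, and therefore $v_t=\mathsf w_t^2$ for all $t\ge n$. Its steps satisfy $\hat u_t-p_t\mathsf m_t\to0$ geometrically. For $t\le n$, the matrix $P_tH_t$ is diagonal with entries $\gtrsim1$. So the frozen run has $\operatorname{sym}(P_tH_t)\succeq2\mu I$ for all $t\ge1$, with $\mu\asymp\nu$.

Now consider the actual run, and suppose $\theta_0,\dots,\theta_{t-1}$ are within $\delta$ of $\vartheta$. Its gradients up to time $t$ differ from the frozen ones by $O(\delta)$. By the triangle inequality, so do the coordinates of $m_t$, $\sqrt{v_t}$ and their bias-corrected versions, uniformly in $t$. Hence for small $\delta$ there are $B$ and $t_0$, independent of $\alpha$, such that

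$$\operatorname{sym}(P_tH_t)\succeq\mu I,\qquad\|\hat u_t\|\le B,\qquad\|\hat u_t-p_t\mathsf m_t\|\le c_0/2\ \ \text{if }t>t_0.$$

Put $\delta_t=\|\theta_t-\vartheta\|$. Until the first exit from the $\delta$-ball, each step has length at most $\alpha B$. For $t\ge t_0$, with $t+n$ no later than this exit, nonexpansiveness and (B.3) give

$$\delta_{t+n}^2\le\delta_t^2-2\alpha\sum_{j=t+1}^{t+n}\langle\theta_{j-1}-\vartheta,\hat u_j\rangle+n\alpha^2B^2\le\delta_t^2-\alpha nc_0\delta_t+3n^2\alpha^2B^2.$$

Thus $\delta_{t+n}\le\delta_t$ unless $\delta_t\le3n\alpha B^2/c_0$. By induction over periods, up to and including the exit time,

$$\delta_t\le\delta_0+\alpha B\,(t_0+2n+3nB/c_0).$$

For small $\alpha$ this is less than $\delta$, so there is no exit. ∎

If $\langle\vartheta,\bar u\rangle<0$, then (B.3) holds on a small ball about $0$ for some $c_0>0$. By homogeneity it holds on the convex hull of this ball and $\vartheta$. If $\vartheta=\mathbf 1$ and $\bar u$ is a negative multiple of $\mathbf 1$, it holds on the cube $[-1,1]^d$. Both domains have diameter at most $2\|\vartheta\|$.

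### B.3 A cycle in the plane

**Lemma B.4 (Sawtooth).** In dimension two there is a cycle with margin $\nu\asymp\beta_1\gamma$, $\|\vartheta\|\ge1$ and $\langle\vartheta,\bar u\rangle<0$.

*Proof.* **First coordinate.** Let $\lambda=\beta_2^{-1/2}$ and $n=\lceil144/b\rceil$. Set $q_t=\lambda^t$ for $1\le t\le n$ and extend periodically. Then $1\le q_t,\mathsf w_t\le\exp(145)$. In particular $z_t\asymp1$ and $p_t\le1/2$.

For $n/2\le t\le n$ we have $\mathsf w_t^2\le\beta_2^t\lambda^{2n}+\lambda^{2t}\le2\lambda^{2t}$. For $t>n$ we have $\mathsf w_t\le\lambda^n\le\lambda^t$. Hence $p_t\ge\lambda^{-t}/3$ for all $t\ge n/2$, and for these $t$

$$\bar p_t\ge\frac{\lambda^{-t}}3\cdot\frac a{1-\beta_1\sqrt{\beta_2}}\ge\frac{\lambda^{-t}}6.$$

For $2\le t\le n$ we have $q_t-q_{t-1}\ge b\lambda^t/2$. The upward steps therefore contribute at least $nb/24\ge6$ to the second formula for $\Lambda$.

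The single downward step has size at most $\lambda^n$. Since $\mathsf w_n^2\ge\lambda^{2n}(1-\beta_2^{2n})/(1+\beta_2)\ge\lambda^{2n}/4$,

$$\bar p_{n+1}\le2\lambda^{-n}\sum_{j\ge0}a\beta_1^j\beta_2^{-(j+1)/2}=\frac{2a\lambda^{-n}}{\sqrt{\beta_2}-\beta_1}\le5\lambda^{-n}.$$

Here we used $\sqrt{\beta_2}-\beta_1=a-b/(1+\sqrt{\beta_2})\ge0.4a$. So the first coordinate has $\Lambda_1\ge1$.

**Second coordinate.** For a small universal $\tau>0$, put

$$\vartheta=(\tau,1),\qquad y=(1,-\tau),\qquad\nu=\tau^2\beta_1\gamma,\qquad s_t=z_{t,1}-\nu\tau\asymp1.$$

Prescribe $z_{t,2}=\nu-\tau s_t$. Then $z_t=\nu\vartheta+s_ty$ and $-z_{t,2}\asymp\tau$.

By Lemma B.2(1), each step of (B.2) preserves an interval whose endpoints are of order $\tau$. The continuous period map has a fixed point in this interval. This defines $q_{t,2}$, with $\mathsf w_{t,2}\asymp|q_{t,2}|\asymp\tau$.

By (B.1) and periodicity, the total variation of $p_{t,2}$ over a period is $O(nb\tau)=O(\tau)$. Hence $|\Lambda_2|\lesssim\tau^2$. As $\langle\vartheta,y\rangle=0$, Lemma B.1 gives

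$$n\langle\vartheta,\bar u\rangle=n\nu\|\vartheta\|^2-\frac{\beta_1}a(\tau\Lambda_1+\Lambda_2)\le\frac{\beta_1}a\big(O(\tau^2)-\tau\big).$$

Fix $\tau$ so small that this is negative and $p_{t,2}\ge3/4$.

**Hessians.** Dropping the index $t$, define

$$H_{ij}=\frac{\nu\,\mathbb 1_{i=j}}{p_i}+\frac{2\eta\,y_iy_j}{p_i+p_j},\qquad\eta=\frac{s\,(p_1+p_2)}{\tau(p_2-p_1)}>0.$$

Then $\|H\|\lesssim1$ and $\operatorname{sym}(\operatorname{Diag}(p)H)=\nu I+\eta yy^\top\succeq\nu I$. Direct multiplication gives

$$\operatorname{Diag}(p)H\vartheta=\nu\vartheta+\eta\tau\frac{p_2-p_1}{p_1+p_2}\,y=z.$$

Thus $H_t\vartheta=q_t$, as required. ∎

### B.4 A cycle in high dimension

Here the margin is much smaller than the perturbations of the gradient that we need. The following lemma fits a Hessian to such a gradient with no loss of margin.

In dimension $d=3r$, let $(p_i^\circ,q_i^\circ)$ equal $(\frac13,2)$ on $r$ coordinates and $(\frac23,-\frac12)$ on the others. Note that $\langle p^\circ,q^\circ\rangle=0$.

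**Lemma B.5 (Fitting a Hessian).** There is a universal $\delta_*>0$ with the following property. Suppose $p\in[\frac1{24},1]^d$ and $q\in\mathbb R^d$ satisfy

$$\|p-p^\circ\|+\|q-q^\circ\|\le\delta_*\sqrt d,\qquad\nu:=\langle p,q\rangle/d>0.$$

Then there is a symmetric $H$ with $H\mathbf 1=q$, $\|H\|\lesssim1$ and $\operatorname{sym}(\operatorname{Diag}(p)H)\succeq\nu I$.

*Proof.* Put $P=\operatorname{Diag}(p)$ and $e=\mathbf 1/\sqrt d$. The hypothesis gives $\nu\le2\delta_*$. Define

$$H^0_{ij}=\frac{(3+\nu)\mathbb 1_{i=j}}{p_i}-\frac6{d(p_i+p_j)}.$$

Then $\|H^0\|\lesssim1$ and $\operatorname{sym}(PH^0)=\nu I+3(I-ee^\top)$.

At $p=p^\circ$ and $\nu=0$, the entries of $H^0\mathbf 1$ are $9-7=2$ and $\frac92-5=-\frac12$, so $H^0\mathbf 1=q^\circ$. In general,

$$|(H^0\mathbf 1)_i-q_i^\circ|\lesssim\nu+|p_i-p_i^\circ|+\frac1d\sum_j|p_j-p_j^\circ|.$$

The residual $y=q/\sqrt d-H^0e$ therefore satisfies $\|y\|\lesssim\delta_*$. It also satisfies $\langle Pe,y\rangle=\nu-\nu=0$.

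Consider the two-column matrices $A=[e,\ Pe]$ and $B=[y,\ -Py]$. By this orthogonality, $A^\top B$ is diagonal. The matrix $A^\top A$ has trace at most $2$, and its determinant is the empirical variance of $p$, which is $2/81+O(\delta_*)$. Thus $A^+=(A^\top A)^{-1}A^\top$ has norm $O(1)$. The symmetric multi-secant formula [Sch83]

$$E=BA^++(BA^+)^\top-(A^+)^\top A^\top BA^+$$

defines a symmetric matrix with $\|E\|\lesssim\delta_*$, and multiplying out gives $EA=B$. That is, $Ee=y$ and $EPe=-Py$.

It follows that $\operatorname{sym}(PE)e=0$. For small $\delta_*$ we have $\|E\|\le3$, and so $\operatorname{sym}(PE)\succeq-3(I-ee^\top)$. Take $H=H^0+E$. ∎

**Lemma B.6 (Rotating spike).** There are universal integers $K,S_0$ with the following property. For every integer $S$ with $S_0\le S\le1/(2\sqrt\gamma)$, there are two cycles in dimension $3KS^2$, each with $\vartheta=\mathbf 1$ and margin $\nu\gtrsim\beta_1\gamma S$. In the first, $\bar u$ is a negative multiple of $\mathbf 1$. In the second, $\bar u=0$.

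*Proof.* Put $r=KS^2$, $d=3r$, $k=\lceil1/(bS^2)\rceil$ and $n=dk$. Then

$$bS^2\le\tfrac14,\qquad k\ge4/a,\qquad1\le bS^2k\le2,\qquad3K/b\le n\le6K/b.$$

Until $K$ is fixed, implicit constants are independent of $K$ and $S$.

**The scalar pattern.** Divide $\{1,\dots,n\}$ into $d$ consecutive blocks of length $k$. For $0<\nu\le1/K$, prescribe

$$z_t=\begin{cases}S&\text{on block }1,\\ 2/3&\text{on blocks }2,\dots,r,\\ -\zeta&\text{on blocks }r+1,\dots,3r,\end{cases}\qquad\zeta=\frac13+\frac{S-2/3}{2r}-\frac{3\nu}2.$$

The average of the $d$ block values is exactly $\nu$, and $|\zeta-1/3|\le2/K$.

Start (B.2) from $w_0\in[0,1]$. By Lemma B.2, $w_t$ increases on block 1 and satisfies $1+w_t^2\le512$ there. It then moves monotonically toward $2$. Finally it moves monotonically toward $\zeta/(1-\zeta)=\frac12+O(1/K)$, for at least $2K/b$ steps.

For large $K$, the period map therefore sends $[0,1]$ into $[\frac14,1]$. So there is a periodic solution, and it satisfies $\frac14\le\mathsf w_t\le23$. By Lemma B.2(3) and compactness, it depends continuously on $\nu$. Put $q_t=z_t(1+\mathsf w_t)$.

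**The Hessians.** At time $t$, give coordinate $i$ the gradient $q_{t+ik}$, so that its preconditioner is $p_{t+ik}$. At every time, exactly one coordinate lies in each block. Hence

$$\frac1d\sum_{i=1}^dp_{t+ik}\,q_{t+ik}=\nu\qquad\text{for every }t.$$

Compare blocks $1,\dots,r$ with $(p^\circ_i,q^\circ_i)=(\frac13,2)$, and the other blocks with $(\frac23,-\frac12)$. Block 1 contributes $O(S^2)$ to the squared distance. In the $j$th block of either remaining stretch, Lemma B.2(1) and $bk\ge S^{-2}$ bound the discrepancy by

$$O\big(\exp(-(j-1)/(12S^2))+1/K\big).$$

The total squared distance is therefore $O(S^2+d/K^2)=O(d/K)$. Fix $K$ so large that Lemma B.5 applies. It supplies $H_1,\dots,H_n$, and we obtain a cycle with margin $\nu$.

**The mean step.** Every coordinate has the same mean step, $\nu-\beta_1\Lambda/(an)$. We estimate $\Lambda=\sum_t\mathsf m_{t-1}(p_{t-1}-p_t)$.

Write $\mathsf m=\mathsf m'+\mathsf m''$, where $\mathsf m'\ge0$ is the contribution of the gradients in block 1 of each period. Those gradients lie in $[S,24S]$, and all others have absolute value at most $16$. The sequence $p$ has three monotone stretches, so its total variation over a period is at most $3$. We distinguish three contributions to $\Lambda$.

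- The part $\mathsf m''$ contributes at least $-48$.
- Outside block 1, (B.1) shows that $\mathsf m'$ contributes at least $-b\sum_t\mathsf m'_t\ge-24bSk\ge-48$.
- On block 1, Lemma B.2(2) gives $p_{t-1}-p_t\gtrsim bS^2\ge1/k$. At least $k/4$ times in this block satisfy $t-1\ge k/2$, and at these times $\mathsf m'_{t-1}\ge S(1-\beta_1^{k/2})\ge S/2$. So $\mathsf m'$ contributes at least a universal constant times $S$.

For a large universal $S_0>6$ and some universal $c_1>0$, we conclude that $c_1S\le\Lambda\le72S$. Consequently, for every $\nu\in(0,1/K]$,

$$\frac{c_1\beta_1\gamma S}{6K}\le\frac{\beta_1\Lambda}{an}\le\frac{24\gamma S}K\le\frac6{SK}<\frac1K.$$

The mean step is thus negative at $\nu_0=c_1\beta_1\gamma S/(12K)$ and positive at $\nu=1/K$. By continuity it vanishes at some $\nu>\nu_0$. These two margins give the two cycles. ∎

### B.5 Proof of Theorem 3.2

Let

$$S=\Big\lfloor\min\big\{\sqrt{d/(3K)},\ 1/(2\sqrt\gamma)\big\}\Big\rfloor.$$

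If $S\ge S_0$, take the first cycle of Lemma B.6. Otherwise $\min\{\sqrt d,\gamma^{-1/2}\}\lesssim1$, and we take the cycle of Lemma B.4. In both cases the dimension is at most $d$, $\|\vartheta\|\ge1$, and

$$\nu\gtrsim\beta_1\gamma\min\{\sqrt d,\gamma^{-1/2}\}=1/\kappa_\star.$$

Apply Lemma B.3 with $\delta\le1/4$ and the corresponding domain described after it.

Give each unused coordinate the loss $\theta_i^2/2$ on $[-d^{-1/2},d^{-1/2}]$. These coordinates evolve independently of the rest, and their preconditioners are at least $1/2$. The product domain has diameter $R\le(4\|\vartheta\|^2+4)^{1/2}\le3\|\vartheta\|$.

Let $\mathcal O$ be the set of interior points whose cycle coordinates are at distance less than $\delta/2$ from $\vartheta$. From any such point,

$$\|\theta_t\|\ge\tfrac34\|\vartheta\|\ge R/4\qquad\text{for all }t.$$

The instance has condition number $O(1/\nu)=O(\kappa_\star)$. Rescaling $\theta$, $\alpha$ and the gradients, as in Appendix A, preserves the condition number and produces any prescribed $\mu$ and $\epsilon$. The smoothness constant is then at most $C\kappa_\star\mu\epsilon\le L$.

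If $H_tx=\lambda x$ with $x\ne0$, Assumption 2.3 gives $\lambda\,x^\top P_tx\ge\mu\|x\|^2$. Hence $\lambda\ge\mu\epsilon$. This proves part 1.

For part 2, a large value of $\min\{d,1/\gamma\}$ ensures $S\ge S_0$, so the domain above is a box.

For the last claim, return to $\epsilon=1$ and take the second cycle of Lemma B.6, with the modified first period from Lemma B.3. Start the unused coordinates at zero, where they remain. Since $\bar u=0$, the steps $\hat u_t$ of the frozen run have bounded partial sums. Thus

$$\theta_t:=\vartheta-\alpha\sum_{j\le t}\hat u_j$$

stays within $O(\alpha)$ of $\vartheta$, with a constant that depends only on the cycle.

Choose a symmetric $E_t$ with $E_t\theta_{t-1}=H_t(\vartheta-\theta_{t-1})$ and $\|E_t\|=O(\alpha)$. A scalar multiple of a reflection does this. Then $(H_t+E_t)\theta_{t-1}=H_t\vartheta$. By induction, Adam on the Hessians $H_t+E_t$ sees exactly the frozen gradients and follows $(\theta_t)$.

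For small $\alpha$, the monotonicity modulus is still $\gtrsim\nu$ and the smoothness constant is still $\lesssim1$. The iterates stay strictly inside the ball of radius $\frac32\|\vartheta\|$ about $0$, at distance at least $\frac34\|\vartheta\|$ from its center. Taking this ball as $\Theta$ and rescaling completes the proof. ∎
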